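\documentclass[12pt]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsfonts, amsmath, amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}
\title[On the size distribution of FLL balls with linear radius]{On the size distribution of the fixed-length Levenshtein balls at every linear radius below the Chv\'atal--Sankoff threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
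The fixed-length Levenshtein ball $L_t(\x)$ consists of the words that can be obtained from $\x\in\Z_m^n$ by $t$ deletions and $t$ insertions. Wang and Wang proved that its size is concentrated when $t=1$ and $\x$ is uniformly random, and asked for the distribution at larger radii. We find the limit distribution for every fixed $m\ge2$ whenever $t/n\to\tau\in(0,1-\gamma_m)$, where $\gamma_m$ is the Chv\'atal--Sankoff constant. Throughout this range, $\ln|L_t(\x)|$ is asymptotically normal, its variance is asymptotic to a strictly positive multiple of $n$, and its growth rate is continuously differentiable in $\tau$. The threshold is sharp, since for $\tau>1-\gamma_m$ a typical ball contains almost all words.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A code corrects $t$ deletions exactly when no codeword can be turned into another by $t$ deletions and $t$ insertions~\cite{Leven66}. The words that can be reached in this way from $\x\in\Z_m^n$ form the \emph{fixed-length Levenshtein (FLL) ball} $L_t(\x)$. Its size enters the Gilbert--Varshamov bound for deletion codes just as the size of a Hamming ball enters the classical bound. However, $|L_t(\x)|$ depends on the center, so one has to understand a distribution instead of a single number. For codes that correct a constant fraction of errors, the relevant radius is linear in $n$.

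Sala and Dolecek~\cite{Sala13} gave a formula for $|L_1(\x)|$. Bar-Lev, Etzion, and Yaakobi~\cite{Barlev23} computed its maximum and its mean, and found the smallest ball of each radius. Wang and Wang~\cite{WW22} showed by Azuma's inequality that, for a uniformly random center, $|L_1(\x)|$ typically lies within $O(n^{3/2})$ of its mean, which has order $n^2$. They suggested that concentration should improve as $t$ grows, and posed the problem of finding the distribution of $|L_t(\x)|$. He and Ye~\cite{HY23} proved a concentration bound for radius two, and Xi, Sun, and Ge~\cite{XSG25} treated a single burst. To our knowledge, published results on the distribution go no further. For linear radii there are bounds on the size of balls; see for example~\cite{HS20,Yas21}.

In this paper, we solve the problem asymptotically for all linear radii below the point where the ball fills the space. Two independent uniform words are at FLL distance about $(1-\gamma_m)n$, where $\gamma_m$ is the Chv\'atal--Sankoff constant~\cite{CS75}. For every fixed $m\ge2$, a uniformly random center, and $t/n\to\tau\in(0,1-\gamma_m)$, we prove that
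\[
 \frac{\ln|L_t(\x)|-n\phi(t/n)}{\sqrt n}\ \longrightarrow\ \mathcal N\big(0,\sigma(\tau)^2\big),\qquad \sigma(\tau)>0,
\]
in distribution and with all moments (Theorem~\ref{thm:main}). The function $\phi$ is concave and continuously differentiable. Both $\phi$ and $\sigma$ are described by limits, and we do not obtain closed forms. It follows that the sizes of two independent random balls typically differ by a factor $e^{\Theta(\sqrt n)}$, so the concentration seen at radius one fails in this entire range. In the same range, the Gilbert--Varshamov bound is exponentially suboptimal even when it is evaluated with the exact average ball size (Corollary~\ref{cor:codes}).

When $\tau$ is not small, the edits overlap heavily and we cannot count edit patterns. The question then concerns large deviations of the longest common subsequence (LCS), with one of the two words held fixed. Lower bounds on variances are a familiar difficulty in that subject. For instance, the central limit theorem of Houdr\'e and I\c{s}lak~\cite{HI14} for the LCS assumes such a bound, and Lember and Matzinger~\cite{LM09} prove one for strongly biased letters.

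Our proof replaces the ball by a weighted count of words of all lengths. The logarithm of this count is additive under concatenation of centers up to an error $O(\ln n)$. The main step reduces the mean error to $O(\ln\ln n)$, by showing that a typical word in the count can be synchronized with the center. We prove this by inserting markers at random points of an optimal alignment and using the entropy of their positions. The smaller error gives both the positivity of the variance and the uniqueness of the weights that correspond to a given radius. An exchange argument then leads back to the ball.

Several ingredients come from earlier work. Paying a logarithmic amount of entropy for a block boundary is standard for channels with synchronization errors~\cite{Dob67}, and approximate additivity is a known route to central limit theorems~\cite{Ish77}. Long constant blocks were used to produce fluctuations of the LCS in~\cite{AHM12}. The exchange argument is a form of necklace splitting, based on the Hobby--Rice theorem~\cite{HR65}. Jeong and Pernice~\cite{JP26} use a test that separates correlated from independent pairs of words to study a different weighted count, the number of embeddings of one word in another.

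Section~\ref{sec:prelim} fixes the notation and states the tools. Section~\ref{sec:dist} proves the results, apart from three entropy estimates that are deferred to Appendix~\ref{app}. Section~\ref{sec:concl} contains closing remarks.

\section{Preliminaries}\label{sec:prelim}

The alphabet $\Z_m=\{0,\dots,m-1\}$, $m\ge2$, is fixed, and $[n]=\{1,\dots,n\}$. The length of a word $\x$ is $|\x|$, and a \emph{factor} of $\x$ is a block $\x_{[i,j]}=x_i\cdots x_j$ of consecutive letters, which is empty if $j<i$. Random words are written in capitals, and $X_n$ is always uniform on $\Z_m^n$. Entropy $H$ and mutual information $I$ are measured in nats, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable. We write $\ell(\x,\y)$ for the length of an LCS of $\x$ and $\y$. Changing, inserting or deleting one letter changes $\ell$ by at most one.

\begin{definition}[FLL distance and ball]
The FLL distance between $\x,\y\in\Z_m^n$ is $n-\ell(\x,\y)$, and
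\[
 L_t(\x)=\{\y\in\Z_m^n : \ell(\x,\y)\ge n-t\}.
\]
\end{definition}

\begin{definition}[Pieces]
For each pair $(\x,\y)$ with $|\x|=n\ge1$, fix one matching of positions that realizes $\ell(\x,\y)$. Put $j(0)=0$ and $j(n)=|\y|$. For $0<i<n$, let $j(i)$ be the last position of $\y$ matched to a position in $[i]$, or $0$ if there is none. We call $j$ the \emph{cut function}, and $\y_{[j(a)+1,j(b)]}$ the \emph{piece} of the factor $\x_{[a+1,b]}$.
\end{definition}

For arbitrary words $\x_i$ and $\y_i$ we have
\begin{equation}\label{eq:super}
 \ell(\x_1\cdots\x_k,\y_1\cdots\y_k)\ge\sum_{i=1}^k\ell(\x_i,\y_i),
\end{equation}
and equality holds when each $\y_i$ is the piece of $\x_i$.

\begin{example}
Let $\x=011010$ and $\y=110011$. Matching positions $2,3,4,5$ of $\x$ to positions $1,2,3,5$ of $\y$ is optimal. For this matching, the two halves $011$ and $010$ of $\x$ have the pieces $11$ and $0011$.
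\end{example}

Let $X'_k$ be uniform on $\Z_m^k$ and independent of $X_n$. By Eq.~\eqref{eq:super}, the ratio $\E\ell(X_n,X'_n)/n$ converges to its supremum $\gamma_m$, and it is known that $\gamma_m<1$~\cite{CS75}. Symmetry and Eq.~\eqref{eq:super} also give
\begin{equation}\label{eq:gamma}
 2\,\E\ell(X_n,X'_k)\le\E\ell(X_{n+k},X'_{n+k})\le\gamma_m(n+k).
\end{equation}

A nonnegative integer random variable $R$ satisfies
\begin{equation}\label{eq:geom}
 H(R)\le1+\ln(1+\E R),
\end{equation}
because the geometric law has the largest entropy for a given mean. We need the following version of Fano's inequality.

\begin{lemma}\label{lem:fano}
Let $R$ be a random vector of at most three nonnegative integers, each with mean $O(n)$. Suppose that, with probability $1-p$, it lies in a set of size at most $s$ that is determined by a random variable $W$. Then $H(R\mid W)\le\ln s+O(1+p\ln n)$.
\end{lemma}

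\begin{proof}
Revealing whether $R$ lies in the set costs at most $\ln2$. Given that it does not, each coordinate has mean $O(n/p)$, and Eq.~\eqref{eq:geom} applies.
\end{proof}

We use three classical results. The first is the bounded differences form of Azuma's inequality.

\begin{theorem}[\cite{McD89}]\label{thm:azuma}
Let $f$ be a function of $n$ independent random variables that changes by at most $c$ when one of them is changed. Then $\E e^{s(f-\E f)}\le e^{s^2c^2n/8}$ for all real $s$. Consequently, $\Pr(f-\E f\ge\lambda)$ and $\Pr(f-\E f\le-\lambda)$ are at most $e^{-2\lambda^2/(c^2n)}$ for $\lambda>0$, and $\|f-\E f\|_p\le C_pc\sqrt n$ for $1\le p<\infty$.
\end{theorem}

\begin{theorem}[Hobby--Rice~\cite{HR65}]\label{thm:HR}
For every integrable $f:[0,N]\to\mathbb R^2$ there are $0\le a\le b\le N$ with $\int_0^af-\int_a^bf+\int_b^Nf=0$.
\end{theorem}

\begin{theorem}[{Kolmogorov's criterion~\cite[Ch.~I, Theorem~2.1]{RY99}}]\label{thm:kolm}
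Let $G$ be a continuous random function on a closed square in $\mathbb R^2$. Suppose that $\|G(\theta)-G(\theta')\|_p\le C_p|\theta-\theta'|^{1/3}$ for all $\theta,\theta'$ and all finite $p\ge1$. Then every moment of $\sup_{\theta\ne\theta'}|G(\theta)-G(\theta')|/|\theta-\theta'|^{1/4}$ is bounded in terms of the square and the constants $C_p$.
\end{theorem}

\section{The size distribution of the FLL balls with linear radius}\label{sec:dist}

We first study a weighted count of words, and return to the ball in Section~\ref{sec:limit}. The weights depend on a parameter in
\[
 \Theta=\{\theta=(\alpha,\beta):0<\alpha<\beta\},
\]
which we omit from the notation when it is fixed. Unless stated otherwise, the positive constants $c,C,c_0,C_0,\dots$ depend only on $m$ and on a compact subset of $\Theta$ that contains the parameters in use.

\subsection{A weighted count of words}

Define
\begin{gather*}
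 w_\theta(\x,\y)=m^{-|\y|}e^{\beta\ell(\x,\y)-\alpha|\y|},\\
 F_\theta(\x)=\ln\sum_{\y}w_\theta(\x,\y),\qquad
 \mu_{\x,\theta}(\y)=w_\theta(\x,\y)e^{-F_\theta(\x)},
\end{gather*}
where $\y$ ranges over all finite words. For a random word $X$, the notation $Y\sim\mu_X$ refers to the conditional law of $Y$ given $X$.

The empty word has weight $1$, and the words of length $k$ have total weight at most $e^{\beta|\x|-\alpha k}$. Hence $0\le F(\x)\le\beta|\x|+C$, and the length of $Y\sim\mu_{\x}$ has $L^2$ norm at most $C(|\x|+1)$. Fix $C_0$ such that
\begin{equation}\label{eq:tail}
 \sum_{k>C_0n}e^{\beta n-\alpha k}\le e^{-n}\qquad\text{for all } n\ge1.
\end{equation}
As a function of $\theta$, $F_\theta(\x)$ is smooth and convex, with gradient $(-\E|Y|,\E\ell(\x,Y))$ for $Y\sim\mu_{\x,\theta}$. Changing one letter of $\x$ changes $F(\x)$ by at most $\beta$. Since relative entropy is nonnegative, every random word $Y$ of finite mean length satisfies
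\begin{equation}\label{eq:gibbs}
 \E\ln w(\x,Y)+H(Y)\le F(\x),\quad\text{with equality if }Y\sim\mu_{\x}.
\end{equation}

\begin{lemma}\label{lem:basic}
Let $\theta\in\Theta$.
\begin{enumerate}
\item[(a)] The quantity $\Delta(\x,\x')=F(\x)+F(\x')-F(\x\x')$ satisfies $0\le\Delta(\x,\x')\le C\ln(|\x|+2)$.
\item[(b)] The limit $\Lambda(\theta)=\lim_n\E F_\theta(X_n)/n$ exists and is convex in $\theta$. The sequence $a_n(\theta)=\E F_\theta(X_n)-n\Lambda(\theta)$ is subadditive, and $0\le a_n\le C\ln(n+2)$.
\item[(c)] We have $0<\Lambda(\theta)<\beta-\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Splitting each word into the pieces of $\x$ and $\x'$ gives $\Delta\ge0$. For the upper bound, take independent $Y\sim\mu_{\x}$ and $Y'\sim\mu_{\x'}$. Then $H(YY')\ge H(Y)+H(Y')-H(|Y|)$. Eqs.~\eqref{eq:super} and~\eqref{eq:gibbs} give $\Delta\le H(|Y|)$, and we apply Eq.~\eqref{eq:geom}.

(b) The sequence $\E F(X_n)$ is subadditive by (a). So the limit exists and $a_n\ge0$. Convexity passes to the limit. The upper bound follows from (a) and the telescoping identity
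\begin{equation}\label{eq:tele}
 a_n=\sum_{i\ge0}2^{-i-1}\big(2a_{2^in}-a_{2^{i+1}n}\big),\qquad n\ge1.
\end{equation}

(c) Greedy embedding into a uniform word uses $m$ letters per step on average. Hence an independent uniform word of length $\lfloor n/(2m)\rfloor$ is a subsequence of $X_n$ with probability $1-o(1)$. By Eq.~\eqref{eq:gibbs}, $\Lambda\ge(\beta-\alpha)/(2m)$.

For the upper bound let $|\x|=n$, $d=n-\ell(\x,\y)$ and $i=|\y|-\ell(\x,\y)$. Then $\y$ arises from $\x$ by $d$ deletions and $i$ insertions, and
\[
 e^{-(\beta-\alpha)n}w(\x,\y)=m^{-|\y|}e^{-(\beta-\alpha)d-\alpha i}.
\]
Fix a small $\varepsilon>0$ and let $n$ be large. The words with $|\y|\le C_0n$ and $d+i\ge\varepsilon n$ contribute at most $(C_0n+1)e^{-c\varepsilon n}$ to the sum of the right side. At most $m^{n/4}$ words have $d+i<\varepsilon n$, and each has length at least $n/2$. Together with Eq.~\eqref{eq:tail}, this shows that the sum is exponentially small.
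\end{proof}

Averaging Eq.~\eqref{eq:gibbs} over the center gives, for any joint law of $X_n$ and $Y$ with $\E|Y|<\infty$,
\begin{equation}\label{eq:var}
 \E\ln w(X_n,Y)+H(Y\mid X_n)-n\Lambda\le a_n.
\end{equation}

\subsection{Synchronization}

The logarithmic error in Lemma~\ref{lem:basic} is the price of not knowing where one piece ends and the next begins. To lower it, we show that a piece can be recognized from the corresponding factor of the center. This could fail if the weighted count were dominated by words that are close to most centers at once. The next lemma excludes this. Put
\[
 \bar\ell_n(\y)=\E\ell(X_n,\y),\qquad
 \bar F_n(\theta)=\ln\sum_{\y}m^{-|\y|}e^{\beta\bar\ell_n(\y)-\alpha|\y|}.
\]

\begin{lemma}\label{lem:gap}
For every $\theta\in\Theta$, we have $\limsup_n\bar F_n(\theta)/n<\Lambda(\theta)$.
\end{lemma}

\begin{proof}
By a \emph{coupling} we mean a pair $(U,V)$ of random words, each of a fixed length, in which $U$ is nonempty and uniform. Its \emph{gain} is
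\[
 \cE(U,V)=\E\ln w(U,V)+H(V)-|U|\Lambda.
\]
We consider the best possible ratio of gain to mutual information, and show that it could be exceeded if the lemma were false.

The concatenation of $s$ independent copies of $(U,V)$ has mutual information $sI(U;V)$ and gain at least $s\cE(U,V)$. By Eq.~\eqref{eq:var}, $s(\cE(U,V)-I(U;V))\le a_{s|U|}$. Letting $s\to\infty$ gives $\cE(U,V)\le I(U;V)$. Let $r$ be the supremum of $\cE(U,V)/I(U;V)$ over all couplings with $I(U;V)>0$. If $U=V$ is a single letter, the gain is $\beta-\alpha-\Lambda>0$. Hence $0<r\le1$, and every coupling satisfies $\cE(U,V)\le rI(U;V)$, that is,
\begin{equation}\label{eq:ratio}
 \E\ln w(U,V)+(1-r)H(V)+rH(V\mid U)-|U|\Lambda\le0.
\end{equation}

Suppose that the lemma fails. By Eq.~\eqref{eq:tail}, along some sequence $n\to\infty$ there is a length $n'\le C_0n$ that contributes at least $e^{n\Lambda-o(n)}$ to the sum defining $\bar F_n$. Let $X=X_n$, and let $Y\in\Z_m^{n'}$ be independent of $X$, with law proportional to $e^{\beta\bar\ell_n(\y)}$. Then
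\begin{equation}\label{eq:background}
 \cE(X,Y)\ge-o(n).
\end{equation}

Fix a coupling with mutual information $I_0>0$ and gain at least $(1-\frac1{500})rI_0$. Let $(U,V)$ be the concatenation of $s$ independent copies of it, and put
\[
 J=sI_0,\qquad D=\lfloor e^{J/250}\rfloor,\qquad N=\lfloor n/D\rfloor.
\]
For $b\in[N]$, let $(U_b,V_b)$ be a copy of $(U,V)$, called a \emph{marker}, and let $P_b$ be uniform on $\{(b-1)D+1,\dots,bD\}$. These are chosen independently of each other and of $(X,Y)$. Put $Q_b=j(P_b)$, where $j$ is the cut function of $(X,Y)$. Insert each $U_b$ after position $P_b$ of $X$ and each $V_b$ after position $Q_b$ of $Y$, keeping the markers in order. Call the resulting words $X'$ and $Y'$. Since $P=(P_b)$ is independent of $X$ and the markers, $X'$ is uniform. Thus $(X',Y')$ is a coupling. The insertions are made along an optimal matching, so Eq.~\eqref{eq:super} gives
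\begin{equation}\label{eq:energy}
 \E\ln w(X',Y')\ge\E\ln w(X,Y)+N\,\E\ln w(U,V).
\end{equation}

Write $Q=(Q_b)$. In Appendix~\ref{app} we show that, if $s$ is fixed and large enough, then for all large $n$ in our sequence,
\begin{equation}\label{eq:three}
\begin{aligned}
 H(Q)&\le(1+r/100)\,N\ln D,\\
 H(Q\mid X,Y)&\ge(1-r/100)\,N\ln D,\\
 H(P,Q\mid X',Y')&\le0.45\,N\ln D.
\end{aligned}
\end{equation}
The pair $(Y',Q)$ carries the same information as $(Y,Q,V_1,\dots,V_N)$. Therefore
\begin{align*}
 H(Y')&\ge H(Y)+H(Q\mid X,Y)+NH(V)-H(Q)\\
 &\ge H(Y)+NH(V)-0.02\,rN\ln D.
\end{align*}
Likewise, $(X',Y',P,Q)$ carries the same information as $(X,Y,P)$ together with the markers. Its entropy is thus $H(X)+H(Y)+N\ln D+NH(U,V)$. As $H(X')=H(X)+NH(U)$, we obtain
\[
 H(Y'\mid X')\ge H(Y)+NH(V\mid U)+0.55\,N\ln D.
\]
Substitute these two bounds and Eq.~\eqref{eq:energy} into Eq.~\eqref{eq:ratio} for $(X',Y')$. This gives
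\begin{align*}
 0&\ge\cE(X,Y)+N\big(\cE(U,V)-rJ\big)+0.53\,rN\ln D\\
 &\ge-o(n)+rN\big(0.53\ln D-J/500\big).
\end{align*}
Since $J/500\le\frac12\ln(D+1)$, the last bracket is a positive constant for large fixed $s$. Letting $n\to\infty$ gives a contradiction.
\end{proof}

Given $c_0>0$, we say that a word $\bv$ is \emph{linked} to $\bu\in\Z_m^k$, $k\ge1$, if
\[
 |\bv|\le C_0k\qquad\text{and}\qquad\ell(\bu,\bv)\ge\bar\ell_k(\bv)+c_0k.
\]
In particular, a linked word is nonempty.

\begin{lemma}\label{lem:link}
For each compact $\mathcal K\subset\Theta$ there are $c_0,c_1>0$ such that the following hold for all large $k$.
\begin{enumerate}
\item[(a)] Each fixed word is linked to $X_k$ with probability at most $e^{-c_1k}$.
\item[(b)] If $\theta\in\mathcal K$ and $V\sim\mu_{X_k,\theta}$, then $V$ is linked to $X_k$ with probability at least $1-e^{-c_1k}$.
\end{enumerate}
\end{lemma}

\begin{proof}
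The functions $\bar F_k/k$ are convex and locally uniformly bounded, and hence locally equicontinuous. By Lemma~\ref{lem:gap} and compactness, there is $\eta>0$ such that $\bar F_k\le k(\Lambda-3\eta)$ on $\mathcal K$ for all large $k$. Choose $c_0$ with $\beta c_0\le\eta$ on $\mathcal K$. Part (a) follows from Theorem~\ref{thm:azuma}. For every center in $\Z_m^k$, the words not linked to it have total weight at most $e^{-k}+e^{k(\Lambda-2\eta)}$. We always have $F(X_k)\ge0$. By Theorem~\ref{thm:azuma} and $a_k\ge0$, we also have $F(X_k)\ge k(\Lambda-\eta)$ except with exponentially small probability. This proves (b).
\end{proof}

\begin{corollary}\label{cor:loglog}
For $\theta\in\Theta$ and $n\ge0$, we have $a_n\le C\ln\ln(n+3)$.
\end{corollary}

\begin{proof}
Let $n$ be large and $k=\lceil3c_1^{-1}\ln n\rceil$. Let $X=X^-UX^+$ be uniform, with factors of lengths $n,k,n$. Given $X$, choose $Y^\pm\sim\mu_{X^\pm}$ and $V\sim\mu_U$ independently, and put $Y=Y^-VY^+$. Note that $U$ is independent of $(Y^-,Y^+)$. By Eq.~\eqref{eq:tail}, Lemma~\ref{lem:link} and a union bound over $O(n^2)$ factors, with probability $1-O(1/n)$ the word $V$ is linked to $U$ and no factor of $Y^-$ or $Y^+$ is.

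On this event, the first factor of $Y$ linked to $U$ overlaps $V$. So $(X,Y)$ determines $(|Y^-|,|V|)$ up to $O(k^2)$ possibilities. Lemma~\ref{lem:fano} gives
\[
 H(Y\mid X)\ge H(Y^-,V,Y^+\mid X)-C\ln k.
\]
By Eqs.~\eqref{eq:super}, \eqref{eq:gibbs} and~\eqref{eq:var}, we get $a_{2n+k}\ge2a_n+a_k-C\ln k$. Since $a_{2n+k}\le a_{2n}+a_k$, it follows that $2a_n-a_{2n}\le C\ln k$. Now apply Eq.~\eqref{eq:tele}.
\end{proof}

\subsection{The growth rate}

We next show that each radius corresponds to a single parameter $\theta$. Without this, the argument of Section~\ref{sec:limit} would lead to a minimum of several normal variables.

\begin{lemma}\label{lem:flat}
If $\Lambda$ is affine on a segment of positive length in $\Theta$, then it is affine on the whole intersection of $\Theta$ with the line through that segment.
\end{lemma}

\begin{proof}
Otherwise a maximal such segment has an endpoint $\theta_0\in\Theta$. We can then parametrize the line as $\theta_u=\theta_0+u(d_1,d_2)$ and choose $\lambda$ so that $\theta_u\in\Theta$ for $-2\le u\le1$, and the convex function
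\[
 \psi(u)=\Lambda(\theta_u)-\Lambda(\theta_0)-\lambda u
\]
is zero on $[-2,0]$ and positive on $(0,1]$. Constants refer to the compact set $\{\theta_u:-2\le u\le1\}$. We will contradict Corollary~\ref{cor:loglog} by using a parameter just beyond $\theta_0$ in one randomly placed block.

Put
\begin{align*}
 T(\x,\y)&=d_2\ell(\x,\y)-d_1|\y|-\lambda|\x|,\\
 g_u(\x)&=F_{\theta_u}(\x)-|\x|\big(\Lambda(\theta_0)+\lambda u\big).
\end{align*}
Then $\E g_u(X_k)=k\psi(u)+a_k(\theta_u)$, and $g_u(X_k)/k\to\psi(u)$ in probability by Theorem~\ref{thm:azuma}. For $Y\sim\mu_{\x,\theta_u}$ we have
\begin{gather}
 \ln\E e^{vT(\x,Y)}=g_{u+v}(\x)-g_u(\x),\label{eq:mgf}\\
 \E\ln w_{\theta_0}(\x,Y)+H(Y)-|\x|\Lambda(\theta_0)=g_u(\x)-u\,\E T(\x,Y).\label{eq:cost}
\end{gather}

Let $A$ be a large constant; the conditions imposed on it below do not involve $\delta$. Choose a point $\delta\in(0,1/(2A))$ at which $\psi$ is differentiable, and put $\varepsilon=\psi'(\delta)$. Then $0<\varepsilon\le C$. Let $k\to\infty$ and $V\sim\mu_{X_k,\theta_\delta}$. Apply Eq.~\eqref{eq:mgf} with Jensen's inequality for small $v>0$, and with Markov's inequality for small $v<0$. This gives
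\begin{equation}\label{eq:excess}
 \E T(X_k,V)\le(\varepsilon+o(1))k,\qquad
 \Pr\big(T(X_k,V)\ge\tfrac78\varepsilon k\big)\to1.
\end{equation}

Put $M=\lfloor e^{\varepsilon k/A}\rfloor$ and $n=Mk$, so that $\ln n\sim\ln M\sim\varepsilon k/A$. Cut $X=X_n$ into blocks $X^{(1)},\dots,X^{(M)}$ of length $k$. Choose $B$ uniformly from $\{2,\dots,M-1\}$, independently of $X$, and write $X=X^-X^{(B)}X^+$. Given $X$ and $B$, choose independently
\[
 Y^\pm\sim\mu_{X^\pm,\theta_{-1}},\qquad V\sim\mu_{X^{(B)},\theta_\delta},
\]
and put $Y=Y^-VY^+$. The cut functions of these three pairs assign a piece $Y^{(b)}$ to each block $X^{(b)}$, with $Y^{(B)}=V$. We claim that
\begin{equation}\label{eq:findB}
 H\big(B,|Y^-|,|V|\ \big|\ X,Y\big)=o(\ln n).
\end{equation}

We use the following consequence of Lemma~\ref{lem:basic}(a). If $\x=\x_1\x_2\x_3$ has length at most $n$ and a word is drawn from $\mu_{\x}$, then its three pieces equal $\y_1,\y_2,\y_3$ with probability at most
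\begin{equation}\label{eq:dom}
 e^{-F(\x)}\prod_{i=1}^3w(\x_i,\y_i)\le n^{C_1}\prod_{i=1}^3\mu_{\x_i}(\y_i).
\end{equation}

First we locate the pieces. Let $h=\lceil(C_1+4)c_1^{-1}\ln n\rceil$. Then $h\le C\varepsilon k/A\le k$ if $A$ is large. Let $U_b$ be the prefix of $X^{(b)}$ of length $h$. Consider the event that the piece of $U_b$ is not linked to $U_b$, or that some factor of $Y$ lying entirely before or after this piece is linked to $U_b$. Condition on $B$, and apply Eq.~\eqref{eq:dom} with $\x_2=U_b$ to whichever of $X^-,X^{(B)},X^+$ contains $U_b$. Under the product law, averaged over $X$, the parts of $Y$ before and after the piece are independent of $U_b$. By Eq.~\eqref{eq:tail} and Lemma~\ref{lem:link}, our event has probability
\[
 n^{C_1}\,O\big(n^2e^{-c_1h}+e^{-n}\big)=O(n^{-2}).
\]
Let $i_b$ be the first position at which a factor of $Y$ linked to $U_b$ starts. With probability $1-o(1)$, every $i_b$ exists and is within $C_0h$ of the start of $Y^{(b)}$. In that case, if $A$ is large, the words $\hat Y^{(b)}=Y_{[i_b,i_{b+1}-1]}$, $b<M$, satisfy
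\[
 \big|T(X^{(b)},\hat Y^{(b)})-T(X^{(b)},Y^{(b)})\big|\le Ch\le\varepsilon k/8.
\]

Next we find $B$. Call $b$ \emph{regular} if $g_0(X^{(b)})-g_{-1}(X^{(b)})\le\varepsilon k/4$. Since $\psi(0)=\psi(-1)$, the index $B$ is regular with probability $1-o(1)$. For regular $b\ne B$ and large $A$, Eq.~\eqref{eq:dom} and Eq.~\eqref{eq:mgf} with $u=-1$, $v=1$ give
\[
 \Pr\big(T(X^{(b)},Y^{(b)})\ge\varepsilon k/2\ \big|\ X,B\big)\le n^{C_1}e^{-\varepsilon k/4}\le n^{-2}.
\]
By Eq.~\eqref{eq:excess}, with probability $1-o(1)$ the index $B$ is the only regular $b<M$ with $T(X^{(b)},\hat Y^{(b)})\ge\frac34\varepsilon k$. So $(X,Y)$ determines $(B,|Y^-|,|V|)$ up to $O(h^2)$ possibilities with probability $1-o(1)$. Lemma~\ref{lem:fano} now proves Eq.~\eqref{eq:findB}.

It follows that
\[
 H(Y\mid X)=\ln(M-2)+H(Y^-,V,Y^+\mid X,B)-o(\ln n).
\]
We insert this in Eq.~\eqref{eq:var} at $\theta_0$, and use Eq.~\eqref{eq:super} and then Eq.~\eqref{eq:cost} for each of the three parts. For $u=-1$, the right side of Eq.~\eqref{eq:cost} is at least $2g_{-1}(\x)-g_{-2}(\x)$, by Jensen's inequality and Eq.~\eqref{eq:mgf} with $v=-1$. Thus each outer part contributes at least $-C\ln\ln n$ on average, by Corollary~\ref{cor:loglog}. The middle part contributes at least $-(\delta\varepsilon+o(1))k$, by Eq.~\eqref{eq:excess}. Hence
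\[
 a_n(\theta_0)\ge\ln(M-2)-\delta\varepsilon k-o(\ln n)\ge\big(\tfrac12-o(1)\big)\ln n.
\]
This contradicts Corollary~\ref{cor:loglog}.
\end{proof}

For $0<\tau<1-\gamma_m$, define
\begin{equation}\label{eq:phi}
 \Psi_\tau(\theta)=\Lambda(\theta)+\alpha-(1-\tau)\beta,\qquad
 \phi(\tau)=\ln m+\inf_{\theta\in\Theta}\Psi_\tau(\theta).
\end{equation}

\begin{lemma}\label{lem:theta}
For $0<\tau<1-\gamma_m$, the infimum in Eq.~\eqref{eq:phi} is negative and is attained at a unique point $\theta(\tau)=(\alpha(\tau),\beta(\tau))$, which depends continuously on $\tau$. The function $\phi$ is concave and continuously differentiable, with $\phi'(\tau)=\beta(\tau)>0$.
\end{lemma}

\begin{proof}
Let $\beta$ be small, $\zeta=\beta\gamma_m/2+\beta^2/8$ and $\alpha=\zeta+\beta^2/8$, so that $(\alpha,\beta)\in\Theta$. Eq.~\eqref{eq:gamma} and Theorem~\ref{thm:azuma} give $\E e^{\beta\ell(X_n,X'_k)}\le e^{\zeta(n+k)}$. Multiplying by $e^{-\alpha k}$ and summing over $k$, we get $\E e^{F(X_n)}=O(e^{\zeta n})$. Hence $\Lambda\le\zeta$, and
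\[
 \Psi_\tau(\alpha,\beta)\le-\beta(1-\gamma_m-\tau)+3\beta^2/8<0.
\]

On all of $\Theta$ we have
\[
 \Lambda\ge0,\qquad\Lambda\ge\beta-2m\alpha,\qquad\Lambda\ge\beta-\alpha-\ln m.
\]
The last two bounds follow from Eq.~\eqref{eq:var}, with $Y$ an independent uniform word of length $2mn$ and with $Y=X_n$, respectively. So $\Psi_\tau(\theta)\le-\eta<0$ implies $\beta-\alpha\ge\eta$, $\alpha\ge\eta/(2m)$ and $\beta\le(\ln m)/\tau$. The infimum is therefore attained, and the minimizers lie in a compact subset of $\Theta$, locally uniformly in $\tau$.

If there were two minimizers, $\Psi_\tau$ would be constant between them. By Lemma~\ref{lem:flat}, every point of $\Theta$ on that line would be a minimizer, contrary to compactness. Uniqueness and compactness give the continuity of $\theta(\tau)$. Finally, $\phi$ is an infimum of affine functions, and $\beta(\tau)$ is a continuous choice of supergradient. This proves the last assertion.
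\end{proof}

\subsection{The fluctuations}

Put $G_n(\theta)=\big(F_\theta(X_n)-\E F_\theta(X_n)\big)/\sqrt n$.

\begin{lemma}\label{lem:clt}
For $\theta\in\Theta$, the limit $\varsigma(\theta)=\lim_n\|G_n(\theta)\|_2$ exists, and $G_n(\theta)$ converges to $\mathcal N(0,\varsigma(\theta)^2)$ in distribution and with all moments. On each closed square in $\Theta$, and for each finite $p\ge1$,
\begin{equation}\label{eq:holder}
 \|G_n(\theta)-G_n(\theta')\|_p\le C_p|\theta-\theta'|^{1/3}\qquad\text{for all }n.
\end{equation}
In particular, $\varsigma$ is continuous.
\end{lemma}

\begin{proof}
Fix $k\ge1$. Cut $X_n$ at the multiples of $2^ik$, and let $S_i$ be the sum of $F$ over the resulting factors. Then $S_i=F(X_n)$ for large $i$. The difference $S_i-S_{i+1}$ is a sum of at most $n/(2^ik)$ independent terms $\Delta(\cdot,\cdot)$, whose arguments are independent uniform words of length at most $2^ik$. Let $b_i$ bound the $L^2$ norms of these terms. Then
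\begin{equation}\label{eq:dyadic}
 \Big\|G_n-\frac{S_0-\E S_0}{\sqrt n}\Big\|_2\le\frac1{\sqrt k}\sum_{i\ge0}2^{-i/2}b_i.
\end{equation}
By Lemma~\ref{lem:basic}(a), we can take $b_i=C\ln(2^ik+2)$, and the right side is at most $C\ln(k+2)/\sqrt k$.

Up to a term $O(k)$, the sum $S_0$ consists of $\lfloor n/k\rfloor$ independent copies of $F(X_k)$. As $n\to\infty$, the variable $(S_0-\E S_0)/\sqrt n$ therefore tends in distribution to $\mathcal N(0,\|G_k\|_2^2)$, and its $L^2$ norm tends to $\|G_k\|_2$. Letting $k\to\infty$ in Eq.~\eqref{eq:dyadic} shows that $\varsigma$ exists and gives the normal limit. All moments converge because $G_n$ is bounded in every $L^p$, by Theorem~\ref{thm:azuma}.

For Eq.~\eqref{eq:holder}, apply the same decomposition to $F_\theta-F_{\theta'}$ with $k=1$. Now $S_0$ is deterministic, by symmetry of the letters. The gradient of $F_\theta(\x)$ is $O(|\x|+1)$, so each term at level $i$ has absolute value at most
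\[
 C\min\big(i+1,\,2^i|\theta-\theta'|\big)\le C(i+1)^{2/3}2^{i/3}|\theta-\theta'|^{1/3}.
\]
By Theorem~\ref{thm:azuma}, level $i$ contributes at most $C_p2^{-i/2}$ times this bound to the left side of Eq.~\eqref{eq:holder}. The sum over $i$ converges.
\end{proof}

\begin{lemma}\label{lem:positive}
For every $\theta\in\Theta$, we have $\varsigma(\theta)>0$.
\end{lemma}

\begin{proof}
Put $f(\x)=F(\x)-|\x|\Lambda$. We first show that the all-zero word $0^k$ satisfies
\begin{equation}\label{eq:zero}
 \limsup_kf(0^k)/k<0.
\end{equation}
Let $q=e^{-\alpha}/m$ and
\[
 \kappa=\frac q{1-(m-1)q}=\frac1{me^\alpha-m+1}<e^{-\alpha}.
\]
The sum of $q^{|\y|}$ over the words with exactly $z$ zeros is $\kappa^z/(1-(m-1)q)$, and these words have $\ell(0^k,\y)=\min(k,z)$. Thus $F(0^k)/k\to\max(0,\beta+\ln\kappa)$. As $\Lambda>0$, it suffices to show that $\Lambda>\beta+\ln\kappa$.

Inserting before each letter $x_i$ of a word $\x$ an arbitrary word that avoids $x_i$ produces distinct supersequences of $\x$, of total weight $(e^\beta\kappa)^{|\x|}$. So $\Lambda\ge\beta+\ln\kappa$ on $\Theta$. For fixed $\alpha$, the function $\Lambda-\beta$ is nonincreasing in $\beta$. Equality at one value of $\beta$ would therefore give equality for all larger values, and then for all $\beta>\alpha$ by Lemma~\ref{lem:flat}. This is impossible, since $\beta+\ln\kappa<0$ for $\beta$ close to $\alpha$. Eq.~\eqref{eq:zero} follows.

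Now suppose that $\varsigma(\theta)=0$. By Lemma~\ref{lem:basic} and Corollary~\ref{cor:loglog}, each term $\Delta$ at level $i$ in the previous proof lies in $[0,C\ln(2^ik+2)]$ and has mean at most $C\ln\ln(2^ik+3)$. Hence we may take
\[
 b_i^2=C\ln(2^ik+2)\,\ln\ln(2^ik+3)
\]
in Eq.~\eqref{eq:dyadic}. Letting $n\to\infty$ there gives $\sqrt k\,\|G_k\|_2=o(\ln k)$. Since also $a_k=o(\ln k)$, we get
\begin{equation}\label{eq:small}
 e_n:=\max_{0\le k\le n}\E|f(X_k)|=o(\ln n).
\end{equation}

Take $n=km^k$ and cut $X_n$ into $m^k$ blocks of length $k$. The probability that no block equals $0^k$ is $(1-m^{-k})^{m^k}\in[\frac14,\frac12]$. Condition on the first block equal to $0^k$ being the $i$th. The suffix after it is uniform. The prefix before it is uniform conditioned on an event of probability at least $\frac14$. Since $f(\x\x')\le f(\x)+f(\x')$, the conditional mean of $f(X_n)$ is at most $f(0^k)+5e_n$. By Eqs.~\eqref{eq:zero} and~\eqref{eq:small}, this is at most $-ck$ for large $k$. Summing over $i$ gives $\E|f(X_n)|\ge ck/2$. As $\ln n=O(k)$, this contradicts Eq.~\eqref{eq:small}.
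\end{proof}

\subsection{The limit law}\label{sec:limit}

The following comparison with the ball is deterministic.

\begin{theorem}\label{thm:compare}
Let $n\ge2$, $0\le t\le n$ and $\x\in\Z_m^n$, and put
\[
 \Phi(\theta)=F_\theta(\x)+n\ln m+\alpha n-\beta(n-t).
\]
Then $\ln|L_t(\x)|\le\Phi(\theta)$ for all $\theta\in\Theta$. If $\Phi$ attains its minimum over $\Theta$ at a point $\theta^*$ of a compact set $\mathcal K\subset\Theta$, then
\[
 \ln|L_t(\x)|\ge\Phi(\theta^*)-C\ln^2n,
\]
where $C$ depends only on $m$ and $\mathcal K$.
\end{theorem}

\begin{proof}
Each word of $L_t(\x)$ has weight at least $m^{-n}e^{\beta(n-t)-\alpha n}$, which gives the upper bound.

A \emph{scored word} is a pair $(\y,z)$, where $z$ is an integer with $0\le z\le\ell(\x,\y)$. Start with $Y\sim\mu_{\x,\theta^*}$ and $Z=\ell(\x,Y)$. The gradient of $\Phi$ vanishes at $\theta^*$, so the vector
\[
 \xi=\big(|Y|-n,\ Z-(n-t)\big)
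\]
has mean zero. Eq.~\eqref{eq:gibbs} then gives $H(Y)=\Phi(\theta^*)$. Also $\|\xi\|_2\le Cn$. We will make $\|\xi\|_2$ bounded while losing little entropy.

Take two scored words $(\y,z)$ and $(\y',z')$. Write $\y=\bv_0e_1\bv_1\cdots e_n\bv_n$, where each $e_i$ is $x_i$ or empty and exactly $z$ of them are nonempty. Write $\y'$ in the same way, with $e'_i$ and $\bv'_i$. Build an array with two rows as follows. For $i=0,\dots,n$ in turn, append a \emph{scoring column} $(e_i,e'_i)$ if $i\ge1$, then a column $(a,\emptyset)$ for each letter $a$ of $\bv_i$, and then a column $(\emptyset,a)$ for each letter $a$ of $\bv'_i$. The rows spell $\y$ and $\y'$. The score of a row is its number of letters in scoring columns.

Swapping the two entries in any set of columns gives two scored words with the same total length and the same total score. Each column contributes a vector in $\{-1,0,1\}^2$ to $(|\y|-|\y'|,z-z')$, and a swap negates this vector. Apply Theorem~\ref{thm:HR} to the step function formed by these vectors, and round the endpoints to the nearest integers. We obtain an interval of columns whose swap makes both differences at most $2$ in absolute value. The length and score of each new word are then within $1$ of the old averages. The swap exchanges one factor of $\y$ with one factor of $\y'$. So $(\y,\y')$ can be recovered from the new words and four integers between $0$ and $|\y|+|\y'|$.

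Perform this swap on two independent copies of $(Y,Z)$, and keep one of the two results, chosen by a fair coin. The new vector $\xi_{\rm new}$ again has mean zero. By Eq.~\eqref{eq:geom} and the concavity of entropy,
\[
 H(Y_{\rm new})\ge H(Y)-C\ln n,\qquad\text{while}\qquad
 \|\xi_{\rm new}\|_2\le\frac{\|\xi\|_2}{\sqrt2}+\sqrt2.
\]
After $O(\ln n)$ rounds we have a random scored word $(Y,Z)$ with $\|\xi\|_2\le C$ and $H(Y)\ge\Phi(\theta^*)-C\ln^2n$.

Let $R$ be the sum of the absolute values of the coordinates of $\xi$. Insert at most $R$ letters of $\x$ into $Y$ to obtain a common subsequence of length $n-t$. Then delete letters outside this subsequence, or append letters, until the length is $n$. This takes at most $2R$ edits in all and produces a word $Y^*\in L_t(\x)$. Given $Y^*$ and $R$, there are at most $(C(n+R))^{2R}$ possibilities for $Y$. Since $\E R^2\le C$, we conclude that $H(Y)\le\ln|L_t(\x)|+C\ln n$.
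\end{proof}

We can now prove the main result. For $0<\tau<1-\gamma_m$, put $\sigma(\tau)=\varsigma(\theta(\tau))$.

\begin{theorem}\label{thm:main}
Fix $m\ge2$. On the interval $(0,1-\gamma_m)$, the function $\phi$ of Eq.~\eqref{eq:phi} is concave, continuously differentiable, strictly increasing and less than $\ln m$, and the function $\sigma$ is continuous and strictly positive. Let $X_n$ be uniform on $\Z_m^n$, and let $t=t(n)$ be integers with $t/n\to\tau\in(0,1-\gamma_m)$. Then
\[
 \frac{\ln|L_t(X_n)|-n\phi(t/n)}{\sqrt n}\ \longrightarrow\ \mathcal N\big(0,\sigma(\tau)^2\big)
\]
in distribution and with all moments. In particular,
\[
 \E\ln|L_t(X_n)|=n\phi(t/n)+o(\sqrt n),\qquad
 \operatorname{Var}\ln|L_t(X_n)|\sim\sigma(\tau)^2n.
\]
\end{theorem}

\begin{proof}
The properties of $\phi$ and $\sigma$ follow from Lemmas~\ref{lem:theta}, \ref{lem:clt} and~\ref{lem:positive}. For the center $X_n$, the function in Theorem~\ref{thm:compare} is
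\[
 \Phi(\theta)=n\ln m+n\Psi_{t/n}(\theta)+a_n(\theta)+\sqrt n\,G_n(\theta).
\]
For small $\eta>0$, let $\mathcal K_\eta\subset\Theta$ be the closed square of side $\eta$ centered at $\theta(\tau)$. Apply Eq.~\eqref{eq:holder} and Theorem~\ref{thm:kolm} on one fixed such square. We obtain random variables $W_n$, bounded in every $L^p$, such that for all smaller $\eta$,
\[
 \sup_{\theta\in\mathcal K_\eta}|G_n(\theta)-G_n(\theta(\tau))|\le\eta^{1/4}W_n.
\]

Fix $\eta$ and let $n$ be large. By Lemma~\ref{lem:theta}, $\theta(t/n)\in\mathcal K_\eta$, and the values of $\Psi_{t/n}$ on the boundary of $\mathcal K_\eta$ exceed its value at the center by at least some $c_\eta>0$. Suppose that $\eta^{1/4}W_n\le c_\eta\sqrt n/2$. Then $\Phi$ is also larger on the boundary than at the center. Being convex, it attains its minimum over $\Theta$ in $\mathcal K_\eta$. Theorem~\ref{thm:compare} now gives
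\[
 \big|\ln|L_t(X_n)|-n\phi(t/n)-\sqrt n\,G_n(\theta(\tau))\big|\le\eta^{1/4}\sqrt n\,W_n+C\ln^2n.
\]
The condition on $W_n$ fails with probability $O(n^{-p})$ for every $p$, and the left side is always $O(n)$. Let $n\to\infty$ and then $\eta\to0$. We find that the left side is $o(\sqrt n)$ in every $L^p$. The theorem follows from Lemma~\ref{lem:clt}.
\end{proof}

\begin{remark}
The threshold $1-\gamma_m$ is sharp. If $t/n\to\tau>1-\gamma_m$, then Theorem~\ref{thm:azuma} gives
\[
 m^{-n}\,\E|L_t(X_n)|=\Pr\big(\ell(X_n,X'_n)\ge n-t\big)\to1.
\]
Hence $\ln|L_t(X_n)|-n\ln m\to0$ in probability.
\end{remark}

The generalized Gilbert--Varshamov bound~\cite{Tol97} gives a code that corrects $t$ deletions and has at least $m^n/\E|L_t(X_n)|$ words. For $t=\lfloor\tau n\rfloor$, Jensen's inequality and Theorem~\ref{thm:main} show that this number is at most $e^{n(\ln m-\phi(\tau))+o(n)}$. The positivity of $\sigma$ improves the exponent.

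\begin{corollary}\label{cor:codes}
For $m\ge2$ and $0<\tau<1-\gamma_m$ there is $\eta>0$ such that, for all large $n$, some code in $\Z_m^n$ corrects $\lfloor\tau n\rfloor$ deletions and has at least $e^{n(\ln m-\phi(\tau)+\eta)}$ words.
\end{corollary}

\begin{proof}
Take $\theta=\theta(\tau)$ and $\sigma=\sigma(\tau)$. By Lemmas~\ref{lem:basic}(b) and~\ref{lem:clt}, for large $k$ at least a quarter of the words $\bu\in\Z_m^k$ have $F(\bu)\le k\Lambda-\sigma\sqrt k/2$. Concatenate $\lfloor n/k\rfloor$ such words and pad arbitrarily to length $n$. This gives at least $m^n4^{-n/k}$ words $\x$. By Lemma~\ref{lem:basic}(a) and Theorem~\ref{thm:compare}, each satisfies
\[
 \ln|L_{\lfloor\tau n\rfloor}(\x)|\le n\phi(\tau)-\frac{\sigma n}{2\sqrt k}+O(k).
\]
Choose codewords greedily among them, with $k$ fixed so that $\sigma/(2\sqrt k)>(\ln4)/k$.
\end{proof}

\section{Conclusion}\label{sec:concl}

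Over every fixed alphabet, the size of an FLL ball with a uniformly random center is asymptotically log-normal at each relative radius in $(0,1-\gamma_m)$. The limit is never degenerate, and the growth rate has no corner in this range. Our argument does not treat radii $t=o(n)$ or radii with $t/n\to1-\gamma_m$. It also gives no numerical lower bound on $\sigma(\tau)$, because Lemma~\ref{lem:gap} is proved by contradiction. A quantitative version of that lemma would be a first step toward describing $\phi$ and $\sigma$ near the threshold, and toward an explicit gain in Corollary~\ref{cor:codes}.

\begin{thebibliography}{99}

\bibitem{AHM12} S.~Amsalu, C.~Houdr\'e, and H.~Matzinger, \emph{Sparse long blocks and the variance of the length of longest common subsequences in random words}, arXiv:1204.1009.

\bibitem{Barlev23} D.~Bar-Lev, T.~Etzion, and E.~Yaakobi, \emph{On the size of balls and anticodes of small diameter under the fixed-length Levenshtein metric}, IEEE Trans. Inform. Theory \textbf{69} (2023), 2324--2340.

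\bibitem{CS75} V.~Chv\'atal and D.~Sankoff, \emph{Longest common subsequences of two random sequences}, J. Appl. Probab. \textbf{12} (1975), 306--315.

\bibitem{Dob67} R.~L. Dobrushin, \emph{Shannon's theorems for channels with synchronization errors}, Problemy Peredachi Informatsii \textbf{3} (1967), no.~4, 18--36.

\bibitem{HS20} B.~Haeupler and A.~Shahrasbi, \emph{Rate-distance trade-offs for list-decodable insertion-deletion codes}, arXiv:2009.13307.

\bibitem{HY23} L.~He and M.~Ye, \emph{The size of Levenshtein ball with radius 2: expectation and concentration bound}, Proc. IEEE Int. Symp. Inform. Theory, 2023.

\bibitem{HR65} C.~R. Hobby and J.~R. Rice, \emph{A moment problem in $L_1$ approximation}, Proc. Amer. Math. Soc. \textbf{16} (1965), 665--670.

\bibitem{HI14} C.~Houdr\'e and \"U.~I\c{s}lak, \emph{A central limit theorem for the length of the longest common subsequences in random words}, arXiv:1408.1559.

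\bibitem{Ish77} H.~Ishitani, \emph{A central limit theorem for the subadditive process and its application to products of random matrices}, Publ. Res. Inst. Math. Sci. \textbf{12} (1977), 565--575.

\bibitem{JP26} R.~Jeong and F.~Pernice, \emph{The random subsequence model and uniform codes for the deletion channel}, arXiv:2604.07234.

\bibitem{LM09} J.~Lember and H.~Matzinger, \emph{Standard deviation of the longest common subsequence}, Ann. Probab. \textbf{37} (2009), 1192--1235.

\bibitem{Leven66} V.~I. Levenshtein, \emph{Binary codes capable of correcting deletions, insertions, and reversals}, Soviet Physics Dokl. \textbf{10} (1966), 707--710.

\bibitem{McD89} C.~McDiarmid, \emph{On the method of bounded differences}, Surveys in Combinatorics, 1989, Cambridge Univ. Press, 1989, pp.~148--188.

\bibitem{RY99} D.~Revuz and M.~Yor, \emph{Continuous martingales and Brownian motion}, 3rd ed., Springer, 1999.

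\bibitem{Sala13} F.~Sala and L.~Dolecek, \emph{Counting sequences obtained from the synchronization channel}, Proc. IEEE Int. Symp. Inform. Theory, 2013, pp.~2925--2929.

\bibitem{Tol97} L.~M. G.~M. Tolhuizen, \emph{The generalized Gilbert--Varshamov bound is implied by Tur\'an's theorem}, IEEE Trans. Inform. Theory \textbf{43} (1997), 1605--1606.

\bibitem{WW22} G.~Wang and Q.~Wang, \emph{On the size distribution of the fixed-length Levenshtein balls with radius one}, arXiv:2204.02201.

\bibitem{XSG25} Y.~Xi, Y.~Sun, and G.~Ge, \emph{On the fixed-length-burst Levenshtein ball with unit radius}, arXiv:2506.07817.

\bibitem{Yas21} K.~Yasunaga, \emph{Improved bounds for codes correcting insertions and deletions}, arXiv:2107.01785.

\end{thebibliography}

\appendix

\section{Proof of Eq.~\eqref{eq:three}}\label{app}

The setting is that of the proof of Lemma~\ref{lem:gap}. The integer $s$, and with it $D$, is large and fixed, and $o(\cdot)$ refers to $n\to\infty$. Constants may depend on the coupling from which the markers are built, but not on $s$ or $n$. The marker lengths $k=|U|$ and $k'=|V|$ are positive and at most $C\ln D$. Also $n'\le CND$.

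\subsection*{The first inequality}
The sequence $Q$ is nondecreasing with entries in $\{0,\dots,n'\}$. It takes at most $\binom{n'+N}N\le(CD)^N$ values, which is enough when $D$ is large.

\subsection*{The second inequality}
We show that the cut function is rarely constant on a long interval. Let $R=\lceil\ln D\rceil$. Cut $X$ into $\lfloor n/R\rfloor$ blocks $X^{(i)}$ of length $R$ and a shorter remainder. Let $Y^{(i)}$ be the piece of $X^{(i)}$, and let $\chi_i$ be the indicator that it is nonempty. Apply Eq.~\eqref{eq:gibbs} conditionally on $X^{(i)}$ and $\chi_i=1$, and recall that the empty word has weight $1$. This gives
\begin{align*}
 \E\ln w(X^{(i)},Y^{(i)})+H(Y^{(i)}\mid X^{(i)})
 &\le\ln2+\E\big[\chi_iF(X^{(i)})\big]\\
 &\le R\Lambda\,\E\chi_i+C\sqrt R.
\end{align*}
The last step uses $\E|F(X_R)-R\Lambda|\le C\sqrt R$, which follows from Theorem~\ref{thm:azuma} and Lemma~\ref{lem:basic}(b). The corresponding quantity for the remainder is at most $CR$.

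The weights of the pieces multiply to $w(X,Y)$, and their conditional entropies sum to at least $H(Y\mid X)=H(Y)$. By Eq.~\eqref{eq:background}, the left sides above therefore sum to at least $n\Lambda-o(n)$. Since $\Lambda>0$, the expected number of empty pieces is at most $(CR^{-1/2}+o(1))n/R$.

The level sets of $j$ in $[n]$ are intervals. A level set with $z\ge4R$ points accounts for at least $z/R-2\ge z/(2R)$ empty pieces. So the expected number of points in such level sets is at most $(CR^{-1/2}+o(1))n$. Given $(X,Y)$, the variables $Q_b$ are independent. If $P_b$ lies in a smaller level set, the value of $Q_b$ has conditional probability at most $4R/D$. Hence
\[
 H(Q\mid X,Y)\ge\big(1-CR^{-1/2}-o(1)\big)N\ln\frac D{4R},
\]
which is enough when $D$ is large.

\subsection*{The third inequality}
Let $\mathcal T$ be the set of pairs $(\bu,\bv)$ with $\Pr(V=\bv)>0$ and
\[
 \Pr(U=\bu\mid V=\bv)\ge e^{J/2}m^{-k}.
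\]
Evaluated at the random pair $(U,V)$, the logarithm of $m^k\Pr(U=\bu\mid V=\bv)$ is a sum of $s$ independent identically distributed terms of mean $I_0$. By the law of large numbers, $\Pr((U,V)\notin\mathcal T)\le0.005$ for large $s$. On the other hand, for each fixed $\bv$, at most a fraction $e^{-J/2}$ of the words $\bu\in\Z_m^k$ satisfy $(\bu,\bv)\in\mathcal T$.

A \emph{placement} is a pair $(p,q)$ of integer sequences with $(b-1)D<p_b\le bD$ for $b\in[N]$ and $0\le q_1\le\dots\le q_N\le n'$. There are at most $(CD^2)^N$ placements. If the markers are inserted at $(p,q)$, then $U_b$ and $V_b$ occupy the intervals
\[
 \mathcal A_b(p)=p_b+(b-1)k+[k],\qquad \mathcal B_b(q)=q_b+(b-1)k'+[k']
\]
of the new words. For a second placement $(\tilde p,\tilde q)$, the interval $\mathcal A_b(\tilde p)$ meets no $\mathcal A_{b'}(p)$ with $b'\ne b$, and $\mathcal B_b(\tilde q)$ meets at most two of the intervals $\mathcal B_{b'}(q)$. Call $b$ \emph{close} if $\mathcal A_b(\tilde p)$ meets $\mathcal A_b(p)$ and $\mathcal B_b(\tilde q)$ meets $\mathcal B_b(q)$. Call $b$ \emph{false} if it is not close, but the factors of the new words in $\mathcal A_b(\tilde p)$ and $\mathcal B_b(\tilde q)$ form a pair in $\mathcal T$.

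Fix two deterministic placements, insert the markers into $X$ and $Y$ at the first, and fix a set $S$ of at least $N/5$ indices that are not close. Join distinct $b,b'\in S$ by an edge if $\mathcal B_b(\tilde q)$ meets $\mathcal B_{b'}(q)$ or $\mathcal B_{b'}(\tilde q)$ meets $\mathcal B_b(q)$. This graph has at most $2|S|$ edges. By Tur\'an's theorem it has an independent set $S'$ with $|S'|\ge|S|/5\ge N/25$.

No marker is met both by one of the intervals $\mathcal A_b(\tilde p)$, $b\in S'$, and by one of the intervals $\mathcal B_b(\tilde q)$, $b\in S'$. Recall that $X$, $Y$ and the markers are independent. So the factors in the former intervals are independent uniform words, and they are jointly independent of the factors in the latter. The probability that all indices in $S$ are false is therefore at most $e^{-JN/50}\le D^{-5N}$.

A union bound over both placements and $S$ gives a total of at most
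\[
 (CD^2)^{2N}\,2^N\,D^{-5N}=o(1)
\]
when $D$ is large. The union includes the actual value of $(P,Q)$. Hence, with probability $1-o(1)$, every placement has fewer than $N/5$ false indices relative to $(P,Q)$.

Now let $(\tilde P,\tilde Q)$ be a conditionally independent copy of $(P,Q)$ given $(X',Y')$. The tuples $(X',Y',\tilde P,\tilde Q)$ and $(X',Y',P,Q)$ have the same law. So for each $b$, the factors selected by $(\tilde P,\tilde Q)$ form a pair in $\mathcal T$ with probability at least $0.995$. It follows that the expected number of indices that are not close is at most $0.21N$ for large $n$.

Given $(P,Q)$ and the set of these indices, of size $z$ say, the number of possibilities for $(\tilde P,\tilde Q)$ is at most
\[
 (4kk')^N\,D^z\binom{n'+z}z\le(Ckk')^ND^{2z}.
\]
The set itself has entropy at most $N\ln2$. Therefore
\begin{align*}
 H(P,Q\mid X',Y')&=H(\tilde P,\tilde Q\mid X',Y',P,Q)\\
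 &\le0.42\,N\ln D+CN\ln\ln D,
\end{align*}
which is at most $0.45\,N\ln D$ when $D$ is large. \qed

\end{document}
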